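\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\def\mR{\mathbb{R}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\Tr{\operatorname{Tr}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\sm{\mathsf{m}}
\def\eps{\varepsilon}
\def\bra{\langle}
\def\ket{\rangle}

\title{\Large\bf Exact Orders of Robust Moment Stability for Linear Quantum
Stochastic Systems with Bounded and Weyl Hamiltonian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

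\begin{document}
\maketitle

\begin{abstract}
We consider a stable open quantum harmonic oscillator, linearly coupled to vacuum
fields, whose Hamiltonian has a bounded time-independent perturbation with no assumed
smoothness. We determine exactly which moments of the system variables are guaranteed
to remain bounded. The answer depends on the least integer $\kappa\ge0$ for which the
nominal energy matrix is definite on the common kernel of $M,MA,\ldots,MA^\kappa$,
where $A$ and $M$ are the dynamics and coupling matrices. Moments of order $r$ are
stable under all bounded perturbations if and only if $r\le2/(2\kappa+1)$. For Weyl
quantizations of Fourier transforms of finite measures, the condition is $r\le2$ if
$\kappa=0$, and $r\le1$ otherwise. Above these orders, generic perturbations, including
arbitrarily small ones, make the time-averaged moments diverge from every initial
state. For both classes, robust mean square stability is therefore equivalent to a
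linear matrix inequality in one scalar unknown.
\end{abstract}

\noindent{\bf Keywords:} open quantum harmonic oscillator, bounded Hamiltonian
perturbation, Weyl quantization, moment stability, heavy tails.

\section{INTRODUCTION}

Weyl quantization turns the Fourier expansion of a classical function into a
superposition of unitary operators. The amplitudes of the expansion control the norm of
the result, while its commutators with positions and momenta also involve the spatial
frequencies. A Hamiltonian can thus be arbitrarily small in norm and still exert
arbitrarily large forces. This paper asks how much stability a damped linear quantum
system retains if only the amplitudes of a Hamiltonian perturbation are known, and
nothing is known about its frequencies.

Robust stability of systems governed by quantum stochastic differential equations
(QSDEs) \cite{HP} has been studied by dissipativity methods \cite{PUJ,VP}. Sichani,
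Vladimirov and Petersen \cite{SVP}, whose work prompted the question, modelled the
perturbation in a Weyl quantization form. Their sufficient condition for mean square
stability is an operator inequality for the commutator of the perturbation with the
system variables. The quasi-characteristic function of this model and the first-order
response of its invariant state were studied in \cite{V,VPJ}. More recent theories of
moment propagation for bosonic semigroups \cite{GMR,vL,CGM} start from an inequality for
the generator acting on a reference energy or its powers. For a Hamiltonian term, this is
again a commutator condition, and a norm bound does not imply it. In a different
setting, heavy tails caused by irregular perturbations were found in two-time
measurement statistics of heat \cite{BPR}.

We answer the question for every stable open quantum harmonic oscillator driven by
vacuum fields, and for two classes of bounded time-independent perturbations. The largest
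order of moments which always remain bounded depends on a single integer $\kappa$,
computed from the nominal system:
\begin{center}
\begin{tabular}{l|c|c}
class of perturbations & $\kappa=0$ & $\kappa\ge1$\\ \hline
all bounded self-adjoint operators & $2$ & $2/(2\kappa+1)$\\
Weyl form with finite total amplitude & $2$ & $1$
\end{tabular}
\end{center}
At these orders, stability holds for perturbations of any size. At every higher order, it
fails generically. The case $\kappa=0$ occurs exactly when the energy matrix is definite
on the kernel of the coupling matrix. Otherwise, an absolutely convergent cosine series of
arbitrarily small total amplitude destroys mean square stability, as already happens for
two coupled cavities. We are not aware of earlier results which identify these thresholds.

The mechanism is a Zeno effect: a bounded Hamiltonian can connect distant regions of
phase space, but the nominal dynamics quickly average out the coherence between them.
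To quantify this, we use several known ideas. These are the cost of fast linear control
\cite{Se}, a Bismut-type integration by parts, and perturbed Lyapunov functions
\cite{Ku}. Smoothing by Gaussian quantum Markov semigroups under a Kalman condition was
established by Fagnola and Girotti \cite{FG}. Smoothing and subelliptic estimates for
quadratic operators, with exponents of the form $2/(2k+1)$, are due to
\cite{PS,HPV,AB}, and the role of the order of vanishing on the characteristic set is known
from \cite{DSZ}. Lemmas~\ref{lem:smooth} and \ref{lem:sub} are variants of those
estimates, proved here in the form we need. The contribution of the paper is the moment
theory of the perturbed system in Theorems~\ref{thm:b}--\ref{thm:main}.

Sections~\ref{sec:not}--\ref{sec:pert} give the notation, the model and the index
$\kappa$. Section~\ref{sec:short} contains estimates for the nominal dynamics.
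Stability for the two classes is proved in Sections~\ref{sec:diss} and \ref{sec:weyl},
and instability in Section~\ref{sec:inst}. Section~\ref{sec:crit} combines them into exact
criteria. Examples and closing remarks are in Sections~\ref{sec:ex} and \ref{sec:conc}.

\section{NOTATION}\label{sec:not}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also
$b\lesssim a$. The value of $c$ may change between occurrences. We put
$\bra x\ket:=\sqrt{1+|x|^2}$. Inner products are linear in the second argument,
$\|\cdot\|$ is the vector or operator norm, and $\preccurlyeq$ is the order of quadratic
forms.

The system variables $X=(X_1,\ldots,X_n)^\rT$ act in the Schr\"odinger representation on
$L^2(\mR^{n/2})$ and satisfy $[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric
and nonsingular. The Weyl and displacement operators are
\[
 \cW_u:=\re^{iu^\rT X},\qquad \cD_x:=\cW_{-\Theta^{-1}x/2},
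\]
so that $\cW_u\cW_v=\re^{iv^\rT\Theta u}\cW_{u+v}$ and $\cD_x^\dagger X\cD_x=X+x$. The
Weyl quantization of a symbol $f$ is denoted by $f(X)$. The moment of order $r>0$ of a
density operator $\rho$ is
\[
 \sm_r(\rho):=\Tr\big(\rho(1+X^\rT X)^{r/2}\big)\in[1,+\infty].
\]
The space of operators with Schwartz symbols, or equivalently Schwartz kernels, is denoted
by $\cS$; see \cite{KKW}.

We use standard facts of the Shubin calculus \cite{Sh,NR}. An operator $f(X)$ has
\emph{order} $s$ if $|\partial^\beta f(x)|\le c_\beta\bra x\ket^{s-|\beta|}$ for all
$\beta$. Orders add under multiplication, and commutation with $X_a$ lowers the order by
one. Let $\Lambda=(1+X^\rT\Xi X)^{1/2}$ with a real matrix $\Xi\succ0$. Then $\Lambda$ has
compact inverse and Schwartz eigenvectors, and $\Lambda^s$ has order $s$. If $f(X)$ has
order $a+b$, then $\|\Lambda^{-a}f(X)\Lambda^{-b}\|$ is bounded in terms of finitely many
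$c_\beta$. Also,
\[
 \sm_r(\rho)\asymp\Tr(\rho\Lambda^r),\qquad
 \sm_1(\rho)\asymp1+\sup_{|\theta|=1}\Tr(\rho|\theta^\rT X|).
\]
The moments are lower semicontinuous and have compact sublevel sets in trace norm.

Finally, we use the Heinz inequality \cite{Ka}. If $S_1,S_2$ are positive self-adjoint
operators, $K$ is bounded, and $\|S_1K\psi\|\le c\|S_2\psi\|$ on the domain of $S_2$, then
$\|S_1^\theta K\psi\|\le c^\theta\|K\|^{1-\theta}\|S_2^\theta\psi\|$ for $0\le\theta\le1$.

\section{NOMINAL OPEN QUANTUM SYSTEM}\label{sec:sys}

The nominal Hamiltonian and coupling operators are $H_0=\frac12X^\rT RX$ and $L=MX$, with
an energy matrix $R=R^\rT\in\mR^{n\times n}$ and a coupling matrix $M\in\mR^{m\times n}$.
The $m$ quantum Wiener processes $W$ are in the vacuum state $\upsilon$ and have It\^o matrix
$\Omega=I_m+iJ$, where
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\otimes I_{m/2}$. The
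system-field unitary evolution is
\[
 \rd U_t=(G\,\rd t-iL^\rT\rd W)U_t,\qquad
 G:=-iH_0-\tfrac12L^\rT\Omega L=-iH_0-\tfrac12L^\rT L+c_0,
\]
with $c_0\in\mR$. The vacuum average of $U_t$ is the contraction semigroup $\re^{tG}$.
The variables $X(t)=U_t^\dagger XU_t$ and the output fields satisfy (see, for example,
\cite{VPJ})
\begin{equation}\label{qsde}
 \rd X=AX\rd t+B\rd W,\qquad \rd W^{\rm out}=2JMX\rd t+\rd W,
\end{equation}
where $B:=2\Theta M^\rT$, $F:=2\Theta R$ and $A:=F+BJM$.

\emph{Throughout the paper, $A$ is Hurwitz.} The identities
$A\Theta+\Theta A^\rT=-BJB^\rT$ and $A^\rT\Theta^{-1}+\Theta^{-1}A=4M^\rT JM$ then give
\[
 \Theta=\int_0^\infty\re^{tA}BJB^\rT\re^{tA^\rT}\rd t,\qquad
 \Theta^{-1}=-4\int_0^\infty\re^{tA^\rT}M^\rT JM\re^{tA}\rd t .
\]
Hence $(A,B)$ is controllable, $(A,M)$ is observable, and $\operatorname{rank}M\ge2$.

Let $T_t(Y)$ be the vacuum average of $U_t^\dagger YU_t$. This semigroup preserves $\cS$,
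and
\begin{equation}\label{TW}
 T_t(\cW_u)=\re^{-u^\rT\Sigma_tu/2}\cW_{u_t},\qquad u_t:=\re^{tA^\rT}u,\qquad
 \Sigma_t:=\int_0^t\re^{sA}BB^\rT\re^{sA^\rT}\rd s.
\end{equation}
Its generator is
\begin{align}
 \cL Y&=G^\dagger Y+YG+\sum_{a,b}\Omega_{ab}L_aYL_b\label{L1}\\
 &=i[H_0,Y]+i\sum_{a,b}J_{ab}[L_a,Y]L_b-\frac12\sum_a[L_a,[L_a,Y]].\label{L2}
\end{align}
On Weyl symbols, $\cL$ acts as $(Ax)^\rT\partial_x+\frac12\Tr(BB^\rT\partial_x^2)$.

\section{PERTURBATIONS AND RESONANCE INDEX}\label{sec:pert}

Let the Hamiltonian be $H_0+H_1$, where $H_1$ belongs to the class $\cU_b$ of bounded
self-adjoint operators on the system space. The reduced state $\rho_t$ is the unique
continuous solution of
\begin{equation}\label{duh}
 \rho_t=T_{t*}(\rho_0)-i\int_0^tT_{s*}([H_1,\rho_{t-s}])\,\rd s,
\end{equation}
where $T_{t*}$ is the predual semigroup. We also consider the subclass $\cU_w$ of
perturbations in the Weyl quantization form of \cite{SVP},
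\begin{equation}\label{H1}
 H_1=\int_{\mR^n}\cW_\lambda\,h(\rd\lambda),\qquad
 h(-\rd\lambda)=\overline{h(\rd\lambda)},
\end{equation}
where the complex measure $h$ has finite total variation $\|h\|$. This includes integrable
densities and absolutely convergent cosine series.

The system is \emph{robustly stable of order $r$} with respect to a class of perturbations
if $\sup_{t\ge0}\sm_r(\rho_t)<\infty$ for every $H_1$ in the class and every initial state
with finite moments of all orders. The case $r=2$ is robust mean square stability.

Consider the subspaces
\[
 \cN_j:=\bigcap_{k=0}^j\ker(MA^k)=\bigcap_{k=0}^j\ker(MF^k).
\]
By observability, $\cN_{n-1}=\{0\}$. We define the \emph{resonance index} and the
associated exponent by
\begin{equation}\label{kappa}
 \kappa:=\min\{j\ge0:\ x^\rT Rx\ne0\text{ for all }x\in\cN_j\setminus\{0\}\},\qquad
 p:=\frac2{2\kappa+1}.
\end{equation}
A real linear combination of the entries of $MX,MAX,\ldots,MA^jX$ is said to have
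\emph{depth} $j$. In particular, every $X_a$ has depth $n-1$.

The matrix $R$ is definite on $\cN_\kappa$. By Finsler's lemma, there is $\alpha\in\mR$
such that
\[
 \Xi:=\alpha R+\sum_{j=0}^\kappa(MA^j)^\rT MA^j\succ0 .
\]
From now on, $Q:=1+X^\rT\Xi X$ and $\Lambda:=Q^{1/2}$. For $l\ge0$, let $P_l$ be the
spectral projection of $\Lambda$ for $[2^l,2^{l+1})$. We use the weighted norms
\[
 \|Y\|_{(b)}:=\|Y\Lambda^{-b}\|,\qquad 0\le b\le2.
\]

\section{SHORT-TIME ESTIMATES}\label{sec:short}

The first lemma rests on estimating a system variable from the recent output field.

\begin{lem}\label{lem:smooth}
Let $\ell_1,\ell_2$ have depth $j\le n-1$. For $0<t\le1$, $0\le b\le2$ and $Y\in\cS$, with
$\sigma:=t^{-j-1/2}$,
\begin{gather}
 \|T_t(Y)\|_{(b)}+\sigma^{-1}\|T_t([\ell_1,Y])\|_{(b)}
 +\sigma^{-2}\|T_t([\ell_1,[\ell_2,Y]])\|_{(b)}\lesssim\|Y\|_{(b)},\label{bis}\\
 \|\ell_1\ell_2\re^{tG}\|+\|\re^{tG}\ell_1\ell_2\|\lesssim\sigma^2,\qquad
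 \|Q\re^{tG}Q^{-1}\|\lesssim1.\label{Gs}
\end{gather}
\end{lem}

\begin{proof}
By the Cayley--Hamilton theorem, $y(s):=M\re^{-stA}x$ solves a monic linear differential
equation of order $n$ whose coefficients are bounded for $t\le1$. By compactness of the set
of coefficients, $\sum_{k<n}|y^{(k)}(0)|^2\lesssim\int_0^1|y|^2\rd s$. That is,
\begin{equation}\label{gram}
 \sum_{k<n}t^{2k+1}|MA^kx|^2\lesssim\int_0^t|M\re^{-sA}x|^2\rd s.
\end{equation}
Let $\ell=v^\rT X$ have depth $j$. By \eqref{gram} and the Riesz representation theorem,
there is $g\in L^2([0,t],\mR^m)$ with $\|g\|_{L^2}\lesssim\sigma$ and
$v^\rT\re^{tA}=2\int_0^tg(s)^\rT JM\re^{sA}\rd s$. Put $\zeta:=\int_0^tg^\rT\rd W$, so that
$U_t^\dagger\zeta U_t=\int_0^tg^\rT\rd W^{\rm out}$. By \eqref{qsde}, the initial variables
cancel in
\begin{equation}\label{obs}
 \eta:=U_t^\dagger(\ell-\zeta)U_t .
\end{equation}
Thus $\eta$ is also a Wiener integral whose deterministic kernel has $L^2$-norm
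$O(\sigma)$.

Since $\zeta$ commutes with system operators, \eqref{obs} gives
$U_t^\dagger[\ell,Y]U_t=[\eta,U_t^\dagger YU_t]$. Apply this identity $k\le2$ times. The
matrix element of the $k$-fold commutator term in \eqref{bis} between Schwartz vectors
$\psi',\psi$ becomes a sum of at most four terms
\[
 \pm\bra U_t(\psi'\otimes\xi'),\,YU_t(\psi\otimes\xi)\ket .
\]
Here the field vectors $\xi,\xi'$ have at most two particles, and
$\|\xi\|\|\xi'\|\lesssim\sigma^k$. The operator $U_t^\dagger QU_t$ is quadratic in $X$ and
in Wiener integrals with bounded kernels. Hence
\[
 \|\Lambda^bU_t(\psi\otimes\xi)\|\lesssim\|\Lambda^b\psi\|\|\xi\|
\]
for $b=2$, and then for $0\le b\le2$ by the Heinz inequality. This proves \eqref{bis} and
the last bound in \eqref{Gs}. The same reasoning with powers of $Q$ shows that $\re^{tG}$
preserves the Schwartz space.

Next, \eqref{obs} gives
\[
 \ell_1\ell_2U_t=U_t\eta_1\eta_2+\zeta_1U_t\eta_2+\zeta_2U_t\eta_1+\zeta_2\zeta_1U_t.
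\]
Its vacuum average yields $\|\ell_1\ell_2\re^{tG}\|\lesssim\sigma^2$. We have not used the
Hurwitz property, and replacing $R$ by $-R$ turns $G$ into $G^\dagger$ without changing
$\cN_j$. The same conclusions therefore hold for $G^\dagger$, and taking adjoints completes
the proof.
\end{proof}

\begin{lem}\label{lem:sub}
Uniformly in $0\le\tau\le1$, we have $\big\|\Lambda^p\int_0^\tau\re^{tG}\rd t\big\|\lesssim1$.
\end{lem}

\begin{proof}
Denote the integral by $S$. If $\kappa=0$, the principal symbol
$-\frac12(ix^\rT Rx+|Mx|^2)$ of $G$ vanishes only at the origin. The elliptic estimate
$\|Q\psi\|\lesssim\|G\psi\|+\|\psi\|$ \cite{Sh} and the identity $GS=\re^{\tau G}-I$ give the
claim.

Let $\kappa\ge1$. The operator $Q$ is a linear combination of $I$, $G$ and products
$\ell_1\ell_2$ of variables of depth $\kappa$. By \eqref{Gs}, the product of $Q$ and
$\int_s^\tau\re^{tG}\rd t$, in either order, has norm $O(s^{-2\kappa})$. Split $S$ at
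$\min(s,\tau)$ with $s:=2^{-pl}$, so that $s^{-2\kappa}=4^ls$. Then
\[
 \|P_jSP_l\|\lesssim s\min(1,4^{l-j})+4^{-\max(j,l)}s^{-2\kappa}
 \lesssim2^{-pl}\min(1,4^{l-j}).
\]
Since $0<p<2$, the norms $\|P_j\Lambda^pSP_l\|$ decay exponentially in $|j-l|$. Schur's
test finishes the proof.
\end{proof}

Put $\cI_\tau:=\int_0^\tau T_t\,\rd t$. The next lemma shows that this time integral absorbs
the unbounded left factor in a commutator with $\Lambda^p$.

\begin{lem}\label{lem:comm}
For $0\le b\le2$, uniformly in $0\le\tau\le1$ and $Y\in\cS$,
\[
 \|\cI_\tau([\Lambda^p,Y])\|_{(b)}\lesssim\sum_{l\ge0}2^{(p/2-b)l}\|YP_l\|.
\]
\end{lem}

\begin{proof}
It suffices to treat $Y=YP_l$. Note that if $K=KP_l$ and $D$ has order $k$, then
$\|KD\|_{(b)}\lesssim2^{(k-b)l}\|K\|$. We split the time integral at
$\tau_0:=\min(\tau,4^{-l})$.

\emph{Times below $\tau_0$.} Define
\[
 K:=\int_0^1(1-t)\re^{tG^\dagger}\rd t\,\Lambda^pY,\qquad
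 K':=\int_0^1\re^{tG^\dagger}\rd t\,\Lambda^pY.
\]
These operators belong to $\cS$, and Lemma~\ref{lem:sub} gives
$\|K\|+\|K'\|\lesssim\|Y\|$. From $G^\dagger K=K'-\Lambda^pY$ and \eqref{L1},
\[
 [\Lambda^p,Y]=K'-\cL K+KG+\sum_{a,a'}\Omega_{aa'}\big([L_a,KL_{a'}]+KL_{a'}L_a\big)
 -Y\Lambda^p .
\]
Apply $\cI_{\tau_0}$, using $\cI_{\tau_0}\cL K=T_{\tau_0}(K)-K$ and \eqref{bis} with depth
zero. The resulting weighted norm is at most
\[
 c\,2^{-bl}\|Y\|\big(1+4^l\tau_0+2^l\sqrt{\tau_0}\big)\lesssim2^{-bl}\|Y\|.
\]

\emph{Times above $\tau_0$.} Partition them into at most $2l$ intervals
$\Delta\subset[s,2s]$ with distinct dyadic $s\le1$, and put $\sigma:=s^{-1/p}$. By
\eqref{L2} and the definition of $Q$, the commutator $[Q,Y]$ is a fixed linear combination of
\[
 \cL Y,\qquad Y,\qquad[\ell_1,[\ell_2,Y]],\qquad[\ell_1,Y\ell_2],
\]
with $\ell_1,\ell_2$ of depth $\kappa$. Since $s\sigma^2\ge1$, the bound \eqref{bis} gives
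\begin{equation}\label{dyad}
 \Big\|\int_\Delta T_t([Q,Y])\rd t\Big\|_{(b)}\lesssim2^{-bl}\|Y\|\,s(\sigma^2+2^l\sigma).
\end{equation}
If $\kappa=0$, then $\Lambda^p=Q$ and $s(\sigma^2+2^l\sigma)=1+2^l\sqrt s$. The sum of these
factors is $O(2^l)$, as required.

If $\kappa\ge1$, then $p\le2/3$, and we use
\begin{equation}\label{frac}
 [Q^{p/2},Y]=\frac{\sin(\pi p/2)}\pi\int_0^\infty z^{p/2}[Q,Y_z]\,\rd z,\qquad
 Y_z:=(Q+z)^{-1}Y(Q+z)^{-1}.
\end{equation}
For $z\le\sigma^2$, use $\|[Q,Y_z]\|\le2\|Y\|/z$. For $z\ge\sigma^2$, apply \eqref{dyad} to
$Y_z$, whose norm is at most $\|Y\|/(z(4^l+z))$. The contribution of $\Delta$ is then at most
\[
 c\,2^{-bl}\|Y\|\,s\Big(\int_0^{\sigma^2}z^{p/2-1}\rd z
 +\sigma\int_{\sigma^2}^\infty z^{(p-3)/2}\rd z\Big)
 \lesssim2^{-bl}\|Y\|\,s\sigma^p=2^{-bl}\|Y\|.
\]
Summing over the intervals and using $1+2l\lesssim2^{pl/2}$ proves the lemma.
\end{proof}

\section{DISSIPATION INEQUALITY FOR BOUNDED PERTURBATIONS}\label{sec:diss}

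Choose $\Pi\succ0$ and $\gamma_0>0$ with $A^\rT\Pi+\Pi A\preccurlyeq-\gamma_0\Pi$, and set
\[
 Q_1:=1+X^\rT\Pi X,\qquad w:=Q_1^{p/2}.
\]
The operator $w$ is a Lyapunov function for the nominal system. We add to it a correction
which depends on the perturbation.

\begin{lem}\label{lem:corr}
For any $v,\eps>0$ there is a constant $c$ with the following property. For every
self-adjoint $V\in\cS$ with $\|V\|\le v$, there is a self-adjoint $C\in\cS$ such that
\[
 \pm C\preccurlyeq\eps w+c,\qquad
 \pm\big(i[V,w]+\cL C+i[V,C]\big)\preccurlyeq\eps w+c .
\]
\end{lem}

\begin{proof}
All constants below depend on $V$ only through $v$. Put $\cJ:=\int_0^1\cI_\tau\,\rd\tau$,
so that $\cL\cJ=\cI_1-\mathrm{id}$.

\emph{First correction.} We claim that
\begin{equation}\label{C1}
 \sup_{0\le\tau\le1}\|\cI_\tau([w,V])\|_{(q)}\lesssim1,\qquad q:=p\Big(1-\frac1{9n}\Big).
\end{equation}
For $\sigma\ge1$, let $V^\sigma$ be the average of $\cW_{u/\sigma}V\cW_{u/\sigma}^\dagger$
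over a standard Gaussian vector $u$. By Gaussian integration by parts, $k$-fold
commutators of $V^\sigma$ with entries of $X$ have norm $O(\sigma^k)$. Therefore
$\|[Q_1,V^\sigma]\|_{(1)}\lesssim\sigma^2$. If $p\le2/3$, formula \eqref{frac} for $Q_1$ gives
\[
 \|[w,V^\sigma]\|\lesssim\sigma^2\int_0^\infty z^{p/2}(1+z)^{-3/2}\rd z\lesssim\sigma^2.
\]
Thus, for every $\kappa$,
\begin{equation}\label{low}
 \|[w,V^\sigma]\|_{(p/2)}\lesssim\sigma^2 .
\end{equation}

Integrating the derivative of $\cW_{su/\sigma}V\cW_{su/\sigma}^\dagger$ over $0\le s\le1$, we
obtain
\[
 V':=V-V^\sigma=\sum_a[X_a,V_a],\qquad V_a\in\cS,\quad\|V_a\|\lesssim1/\sigma .
\]
The operator $D:=\Lambda^{-p}w$ has order zero, and
\[
 [w,V']=[\Lambda^p,DV']+DV'\Lambda^p-V'w.
\]
Lemma~\ref{lem:comm} gives $\|\cI_\tau([\Lambda^p,DV'])\|_{(3p/4)}\lesssim1$. The other two
terms have the form $D_1V'D_2$, with $D_1$ of order zero and $D_2$ of order $p$. Write
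\[
 D_1[X_a,V_a]D_2=[X_a,D_1V_aD_2]-[X_a,D_1]V_aD_2-D_1V_a[X_a,D_2]
\]
and use \eqref{bis} with depth $n-1$. Together with $\|V'\|\le2v$, this gives
$\|T_t(D_1V'D_2)\|_{(p)}\lesssim\min(1,t^{-n}/\sigma)$, whose integral over $[0,1]$ is
$O(\sigma^{-1/n})$. Combining these bounds with \eqref{low}, we get
\[
 \|\cI_\tau([w,V])P_l\|\lesssim\sigma^22^{pl/2}+2^{3pl/4}+\sigma^{-1/n}2^{pl}.
\]
For $\sigma=2^{pl/8}$, the right side is $O(2^{pl(1-1/(8n))})$. Summation over $l$ with the
weights $2^{-ql}$ proves \eqref{C1}. Define
\[
 C_1:=\cJ(i[V,w]),\qquad C_1':=\cI_1(i[V,w]).
\]

\emph{Second correction.} We have $i[V,C_1]=E+E^\dagger$, where $E:=-iC_1V$ satisfies
$\|P_jE\|\lesssim2^{qj}$ by \eqref{C1}. For $j\ge2$, put
\[
 E_j:=P_jE\sum_{l\le j-2}P_l,\qquad
 Y_j:=\int_0^\infty\re^{-s\Lambda^p}E_j\re^{s\Lambda^p}\rd s.
\]
The spectra of $\Lambda^p$ on the two sides of $E_j$ are separated by at least
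$(1-2^{-p})2^{pj}$. Hence $[\Lambda^p,Y_j]=E_j$ and $\|Y_j\|\lesssim2^{-pj}\|P_jE\|$. Since
$E\in\cS$, the operator $Y:=\sum_j(Y_j-Y_j^\dagger)$ belongs to $\cS$, and
$\|YP_l\|\lesssim2^{(q-p)l}$. By Lemma~\ref{lem:comm}, the self-adjoint operators
\[
 C_2:=\cJ([\Lambda^p,Y]),\qquad C_2':=\cI_1([\Lambda^p,Y])
\]
satisfy $\|C_2\|_{(p/2)}+\|C_2'\|_{(p/2)}\lesssim1$.

The remainder $S:=i[V,C_1]-[\Lambda^p,Y]$ is $\sum_jP_jE\sum_{l\ge j-1}P_l$ plus its
adjoint. With $r:=(p+q)/2<p$,
\[
 \|\Lambda^{-r/2}S\Lambda^{-r/2}\|\lesssim\sum_j2^{(q-r)j}<\infty.
\]

For $C:=C_1+C_2$, the definitions give
\[
 i[V,w]+\cL C+i[V,C]=C_1'+C_2'+S+i[V,C_2].
\]
By the Heinz inequality, a self-adjoint $K\in\cS$ satisfies
$\pm K\preccurlyeq\|K\|_{(b)}\Lambda^b$. Thus the forms of $C_1,C_1',C_2,C_2'$ and $S$ are
bounded in modulus by that of $c\Lambda^r$. Moreover,
$|\bra\psi,[V,C_2]\psi\ket|\lesssim\|\psi\|\|\Lambda^{p/2}\psi\|$. Since $r<p$ and
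$\Lambda^p\preccurlyeq cw$, Young's inequality completes the proof.
\end{proof}

\begin{thm}\label{thm:b}
Let $p$ be given by \eqref{kappa}, and let $\gamma:=p\gamma_0/6$. For each $v>0$ there is
$c_v<\infty$ such that, for every $H_1\in\cU_b$ with $\|H_1\|\le v$ and every initial state
with $\sm_p(\rho_0)<\infty$,
\begin{equation}\label{bound}
 \Tr(\rho_tw)\le3\re^{-\gamma t}\Tr(\rho_0w)+c_v,\qquad t\ge0.
\end{equation}
The perturbed system has an invariant state, and every invariant state $\rho$ satisfies
$\Tr(\rho w)\le c_v$.
\end{thm}

\begin{proof}
For $0\le s\le1$, the QSDE \eqref{qsde} gives
$T_s(Q_1)\preccurlyeq\re^{-\gamma_0s}Q_1+cs$. Apply the Heinz inequality to the isometry
$\psi\mapsto U_s(\psi\otimes\upsilon)$ and use $Q_1\succcurlyeq I$. This yields
\begin{equation}\label{lyap}
 T_s(w)\preccurlyeq(\re^{-\gamma_0s}Q_1+cs)^{p/2}\preccurlyeq\re^{-3\gamma s}w+c's.
\end{equation}

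First suppose that $H_1=V\in\cS$. Consider the space of operators $\xi$ for which
$w^{1/2}\xi w^{1/2}$ is trace class, with the corresponding norm. On this space, $T_{s*}$ is
locally bounded by \eqref{lyap}, and it is strongly continuous because $\cS$ is dense. The
map $[V,\cdot]$ is bounded there, so $\rho_t$ is continuous in this norm. By \eqref{duh} and
\eqref{lyap}, the upper right derivative of $x(t):=\Tr(\rho_tw)$ satisfies
\[
 D^+x\le-3\gamma x+c+\Tr(\rho_t\,i[V,w]).
\]
Take $C$ from Lemma~\ref{lem:corr} with $\eps=\min(1/2,3\gamma/2)$, and let
$y(t):=x(t)+\Tr(\rho_tC)$. Then
\[
 |y-x|\le\tfrac12x+c,\qquad D^+y\le-\tfrac32\gamma x+c\le-\gamma y+c',
\]
with constants that depend on $V$ only through $v$. Gronwall's inequality gives
\eqref{bound}.

A general $H_1$ is the strong limit of its compressions to the ranges of $P_0+\cdots+P_l$.
These belong to $\cS$ and have norm at most $v$. The Dyson series for \eqref{duh} shows that
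the corresponding states converge in trace norm at each time. Lower semicontinuity now
gives \eqref{bound} for $H_1$.

By \eqref{bound} and compactness, the time averages of $\rho_t$ have a limit point, which is
invariant. Finally, let $\rho$ be any invariant state, and take an initial state with finite
$\sm_p$ at trace distance at most $\delta$ from it. Contractivity and \eqref{bound} give
$\Tr(\rho\min(w,k))\le c_v+k\delta$. Let $\delta\to0$ and then $k\to\infty$.
\end{proof}

\section{FIRST MOMENTS UNDER WEYL PERTURBATIONS}\label{sec:weyl}

When $\kappa\ge1$, the class $\cU_w$ admits a higher order than $p$. Consider the
quasi-characteristic function $\Phi_t(u):=\Tr(\rho_t\cW_u)$. By \eqref{TW}, \eqref{duh} and
\eqref{H1},
\begin{gather}
 \Phi_t(u)=\re^{-u^\rT\Sigma_tu/2}\Phi_0(u_t)
 +\int_0^t\re^{-u^\rT\Sigma_su/2}\Psi_{t-s}(u_s)\,\rd s,\label{Phi}\\
 \Psi_t(u):=-2\int\sin(u^\rT\Theta\lambda)\Phi_t(u+\lambda)\,h(\rd\lambda).\nonumber
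\end{gather}
This is the integrated form of the equation in \cite{V}. In this section, constants depend
only on the nominal system and on upper bounds for $\|h\|$ and $\sm_4(\rho_0)$.

\begin{lem}\label{lem:qcf}
If $H_1\in\cU_w$ and $\sm_4(\rho_0)<\infty$, then
$\phi(u):=\sup_{t\ge0}|\Phi_t(u)|\lesssim\bra u\ket^{-1}$.
\end{lem}

\begin{proof}
Commuting $\cW_u$ twice with entries of $X$ shows that
$|\Phi_0(u)|\lesssim\bra u\ket^{-2}$. The estimate \eqref{gram} for $(-A^\rT,B^\rT)$ and
controllability give $u^\rT\Sigma_su\gtrsim s^{2n}|u|^2$ for $s\le1$. Starting \eqref{Phi} at
time $\max(0,t-1)$, we obtain
\begin{equation}\label{phi}
 \phi(u)\le c\bra u\ket^{-2}
 +2\int|h|(\rd\lambda)\int_0^1\re^{-c's^{2n}|u|^2}\phi(u_s+\lambda)\,\rd s .
\end{equation}

Call a finite positive measure \emph{thin} if each ball of radius $r$ has mass at most $r$.
Let $S_K\le K$ be the supremum of $\int\phi\,\rd\mu$ over thin measures of total mass at most
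$K$. The integrals of $\bra u\ket^{-2}$ over thin measures are uniformly bounded. For
$s\le1$, the image of a thin measure under $u\mapsto u_s+\lambda$ is thin after division by
a fixed constant greater than one. Use $\phi\le1$ for $|u|\le N$ and \eqref{phi} for $|u|>N$.
This gives
\[
 S_K\le N+c+cS_K\int_0^1\re^{-c's^{2n}N^2}\rd s.
\]
For a large $N$, independent of $K$, the last term is at most $S_K/2$. Hence
$\sup_KS_K\lesssim1$.

Since $A$ is Hurwitz, $(\re^{sA}-I)/s$ is invertible for $0\le s\le1$, with value $A$ at
zero. Thus $|u_s-u_{s'}|\gtrsim|u||s-s'|$ for $s,s'\in[0,1]$. The image of $|u|\,\rd s$ under
$s\mapsto u_s+\lambda$ is therefore thin up to a fixed factor, and
$\int_0^1\phi(u_s+\lambda)\rd s\lesssim1/|u|$. Substitute this into \eqref{phi} and recall
that $\phi\le1$.
\end{proof}

\begin{thm}\label{thm:w}
For any value of $\kappa$, if $H_1\in\cU_w$ and $\sm_4(\rho_0)<\infty$, then
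$\sup_{t\ge0}\sm_1(\rho_t)<\infty$. The bound is uniform when $\|h\|$ and $\sm_4(\rho_0)$ are
bounded.
\end{thm}

\begin{proof}
By truncation and lower semicontinuity, it suffices to prove a uniform bound for compactly
supported $h$. In that case, the extra drift $Z=i[H_1,X]$ in the QSDE is bounded
\cite[Lemma~1]{SVP}. Variation of constants then shows that
\[
 \omega:=\sup_{t\ge0,\,|\theta|=1}\Tr(\rho_t|\theta^\rT X|)<\infty.
\]
We will bound $\omega$ independently of the support. Fix a time, omit it from the notation,
and let $|\theta|=1$.

We first prove that
\begin{equation}\label{lip}
 |\theta^\rT\nabla\Phi(v)|\lesssim1+\omega,\qquad v\in\mR^n .
\end{equation}
Put $\xi:=\theta^\rT X$. We have $\Phi(v+r\theta)=\int\re^{iry}\nu(\rd y)$ for the complex
measure
\[
 \nu(S):=\Tr\big(\rho\,\cW_{v/2}\mathbf 1_S(\xi)\cW_{v/2}\big).
\]
By the Cauchy--Schwarz inequality, $|\nu|$ is at most the average of the laws of
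$\xi\pm\theta^\rT\Theta v$. Take $N\asymp\bra v\ket$ with $N\ge1+2|\theta^\rT\Theta v|$. Then
$\int_{|y|\ge N}|y|\,|\nu|(\rd y)\le2\omega$. Let $0\le\chi\le1$ be a smooth compactly
supported function equal to one on $[-1,1]$, and write $y\chi(y)=\int k(r)\re^{iry}\rd r$
with a Schwartz function $k$. By Lemma~\ref{lem:qcf},
\[
 \Big|\int y\chi(y/N)\nu(\rd y)\Big|
 =N\Big|\int k(r)\Phi(v+r\theta/N)\rd r\Big|
 \lesssim\frac N{\bra v\ket}\int|k(r)|\bra r\ket\rd r\lesssim1.
\]
These two bounds give \eqref{lip}.

Since $\overline{\Psi(u)}=\Psi(-u)$,
\[
 \Re\Psi(r\theta)=-\int\sin(r\theta^\rT\Theta\lambda)
 \big(\Phi(\lambda+r\theta)-\Phi(\lambda-r\theta)\big)h(\rd\lambda).
\]
Let $0<\eps<1$. For $r\le\eps/\bra\lambda\ket$, the integrand is
$O(\bra\lambda\ket r^2(1+\omega))$ by \eqref{lip}. For $\eps/\bra\lambda\ket\le r\le1$, it is
$O(\bra\lambda\ket^{-1})$ by Lemma~\ref{lem:qcf}. For $r\ge1$, its modulus is at most two.
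Hence
\begin{equation}\label{RePsi}
 \int_0^\infty|\Re\Psi(r\theta)|\frac{\rd r}{r^2}\lesssim\eps(1+\omega)+\eps^{-1}.
\end{equation}
By scaling, \eqref{RePsi} holds for any vector $\theta$ with an extra factor $|\theta|$ on
the right.

Now insert \eqref{Phi} into the identity
\[
 \Tr(\rho_t|\theta^\rT X|)=\frac2\pi\int_0^\infty\big(1-\Re\Phi_t(r\theta)\big)\frac{\rd r}{r^2}.
\]
The first term of \eqref{Phi} produces the corresponding moment of the nominal system, which
is uniformly bounded. For the second term, use \eqref{RePsi} and
$\int_0^\infty\|\re^{sA}\|\rd s<\infty$. We obtain
$\omega\le c+c\eps(1+\omega)+c/\eps$. A sufficiently small $\eps$ gives the required bound.
\end{proof}

\section{DESTABILIZING PERTURBATIONS}\label{sec:inst}

To show that Theorems~\ref{thm:b} and \ref{thm:w} are sharp, we couple low-energy vectors to
distant vectors on which $G^\dagger$ is relatively small.

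Let $N\to\infty$ be a real parameter. A quantity is \emph{negligible} if it is $O(N^{-k})$
for every $k$. A family of vectors is \emph{concentrated at $Nx_0$} if it has the form
$\int\cD_x\varphi_{x,N}\,\mu_N(\rd x)$, where the $\varphi_{x,N}$ lie in a bounded subset of
the Schwartz space, and $\mu_N$ has polynomially bounded total variation and is supported
within distance $o(N)$ of $Nx_0$. Polynomials in $X$ preserve this property. Uniformly on
bounded sets of Schwartz vectors,
\begin{equation}\label{over}
 |\bra\cD_x\varphi,\cD_y\varphi'\ket|\le c_k\bra x-y\ket^{-k}\qquad\text{for every }k.
\end{equation}
Thus families concentrated at $Nx_0$ and $Nx_0'$, with $x_0\ne x_0'$, have negligible inner
products.

\begin{lem}\label{lem:quasi}
Let $s=p$ or $s=\max(p,1)$, and put $\tau:=N^{-s}$. There are $x_0\ne0$ and vectors $g_N$
concentrated at $Nx_0$ such that, for large $N$,
\begin{equation}\label{quasi}
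 \|g_N\|\lesssim\tau,\qquad\|G^\dagger g_N\|\lesssim1,\qquad\sum_a\|L_ag_N\|^2\asymp\tau.
\end{equation}
For $s=\max(p,1)$, one can also arrange that $G^\dagger g_N=\cD_{x_N}\varphi_N$, with
$\varphi_N$ bounded in the Schwartz space.
\end{lem}

\begin{proof}
Fix a centred Gaussian unit vector $\varphi$. We have
\begin{equation}\label{shift}
 \cD_x^\dagger G^\dagger\cD_x=G^\dagger+\tfrac i2x^\rT Rx-\tfrac12|Mx|^2+ix^\rT RX-(Mx)^\rT L .
\end{equation}
If $\kappa=0$, then $s=2$. Take $Mx_0\ne0$ and $g_N:=\tau\cD_{Nx_0}\varphi$. The coefficients
in \eqref{shift} are $O(N^2)$ and $|M(Nx_0)|^2\asymp N^2$, which proves all the claims.

Now let $\kappa\ge1$. By the minimality in \eqref{kappa}, there is $x_0\in\cN_{\kappa-1}$ with
$x_0^\rT Rx_0=0$ and $MF^\kappa x_0\ne0$.

For $s=1$, use $\operatorname{rank}M\ge2$ to choose $x_1$ with $x_0^\rT Rx_1=0$ and
$Mx_1\ne0$. Set $x_N:=Nx_0+\sqrt Nx_1$ and $g_N:=\tau\cD_{x_N}\varphi$. At $x=x_N$, the
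coefficients in \eqref{shift} are $O(N)$, and $|Mx_N|^2\asymp N$. This again proves all the
claims.

It remains to treat $s=p\le2/3$, for which $N\tau\to\infty$ and $N\tau^\kappa=\tau^{-1/2}$.
Put
\[
 x(t):=N\re^{tF}x_0,\qquad
 \psi_t:=\re^{-itH_0}\cD_{Nx_0}\varphi=\cD_{x(t)}\re^{-itH_0}\varphi .
\]
For real $\chi\in C_c^\infty(-1,1)$, define
\[
 g[\chi]:=\sqrt{N/\tau}\int\chi(t/\tau)\psi_t\,\rd t.
\]
These vectors are concentrated at $Nx_0$. Since $Fx_0\ne0$, we have
$|x(t)-x(t')|\gtrsim N|t-t'|$ on $[-\tau,\tau]$. By \eqref{over},
\begin{equation}\label{sup}
 \Big\|\sqrt{N/\tau}\int_{-\tau}^\tau\cD_{x(t)}\varphi_t\,\rd t\Big\|\lesssim1
\end{equation}
for any family $\varphi_t$ bounded in the Schwartz space. Because $x_0^\rT Rx_0=0$,
\[
 \bra\psi_t,\psi_{t+y/N}\ket=\bra\varphi,\re^{-iy(x_0^\rT RX+H_0/N)}\varphi\ket
 \longrightarrow\bra\varphi,\re^{-iyx_0^\rT RX}\varphi\ket=\re^{-cy^2}
\]
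with $c>0$. The limit holds because the generators converge on the Schwartz space, a core for
the limiting generator. Dominated convergence, justified by \eqref{over}, gives
\begin{equation}\label{lim}
 \|g[\chi]\|^2\longrightarrow\sqrt{\pi/c}\,\|\chi\|_{L^2}^2.
\end{equation}

Integration by parts gives $iH_0g[\chi]=\tau^{-1}g[\chi']$. For $|t|\le\tau$,
\[
 \sqrt\tau\,Mx(t)=(t/\tau)^\kappa b+O(\tau),\qquad b:=MF^\kappa x_0/\kappa!\ne0.
\]
Using $L\cD_x=\cD_x(L+Mx)$ and \eqref{sup}, we obtain
\[
 \|L^\rT Lg[\chi]\|\lesssim1/\tau,\qquad
 \sqrt\tau L_ag[\chi]=b_a\,g[\chi_1]+o(1),\qquad\chi_1(y):=y^\kappa\chi(y).
\]
By \eqref{lim}, the vector $g_N:=\tau g[\chi]$ satisfies \eqref{quasi} for any fixed
$\chi\ne0$.
\end{proof}

\begin{lem}\label{lem:flux}
Let $s$ and $g_N$ be as in Lemma~\ref{lem:quasi}. Fix $r>s$, $K>0$, $a>0$ and
$V_0\in\cU_b$ such that $\Lambda^{-r/2}V_0\Lambda^{r/2}$ is bounded. Let $e_1,\ldots,e_d$ be an
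orthonormal eigenbasis of the spectral subspace $\{\Lambda^r\le2K\}$, and define
\[
 S_N:=\sum_{j=1}^d\big(|f_j\ket\bra e_j|+|e_j\ket\bra f_j|\big),\qquad
 f_j:=G^\dagger g_{jN}.
\]
For all large $N$, the system with $H_1=V_0+aS_N$ has no invariant state $\rho$ with
$\Tr(\rho\Lambda^r)\le K$.
\end{lem}

\begin{proof}
Suppose that such a state exists along a sequence $N\to\infty$. Then
\begin{equation}\label{stat}
 \Tr\big(\rho(\cL Y+i[H_1,Y])\big)=0,\qquad Y\in\cS+\mathbb CI.
\end{equation}
Markov's inequality gives $\sum_j\bra e_j,\rho e_j\ket\ge1/2$. Also,
\begin{equation}\label{wt}
 |\Tr(\rho Y)|\le K\|\Lambda^{-r/2}Y\Lambda^{-r/2}\|.
\end{equation}
Put $\delta:=N^{-r/2}=o(\sqrt\tau)$ and $\beta:=\sum_j\bra e_j,\rho f_j\ket$. We derive two
incompatible estimates of $\Im\beta$.

Let $\chi$ be a smooth real function which vanishes near the origin and equals one for
$|x|\ge|x_0|/2$. Set $\Upsilon:=\chi(X/N)$. The symbols of $N^k\Upsilon$ and $N^k\cL\Upsilon$
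have order $k$ uniformly in $N$, for each $k\ge0$. Therefore
\begin{equation}\label{cut}
 \|\Lambda^{-b}\Upsilon\Lambda^{-b'}\|+\|\Lambda^{-b}(\cL\Upsilon)\Lambda^{-b'}\|
 \lesssim N^{-b-b'},\qquad b,b'\ge0.
\end{equation}
In particular, $\Upsilon e_j$ is negligible. For $x=jNx_0+o(N)$, the symbol of
$\cD_x^\dagger(I-\Upsilon)\cD_x$ is supported at distance of order $N$ from the origin, and
this operator satisfies the same bounds. Hence, if $\psi$ is concentrated at $jNx_0$, then
$(I-\Upsilon)\psi$ is negligible, and
\begin{equation}\label{far}
 \|\Lambda^{-r/2}\psi\|\lesssim\delta\|\psi\|+\text{a negligible term}.
\end{equation}

First take $Y=\Upsilon$ in \eqref{stat}. By \eqref{wt} and \eqref{cut}, the terms containing
$\cL$ and $V_0$ are $O(\delta^2)$. The remaining term equals $2a\Im\beta$ up to a negligible
error. Thus
\begin{equation}\label{small}
 \Im\beta=O(\delta^2)=o(\tau).
\end{equation}

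Next take $Y=\sum_j|g_{jN}\ket\bra e_j|$. In \eqref{L1}, the term $G^\dagger Y$ has
expectation $\beta$. By \eqref{quasi}, \eqref{wt} and \eqref{far}, the other terms of
\eqref{L1} and the commutator $[V_0,Y]$ have expectations $O(\delta\sqrt\tau)=o(\tau)$. Up to
operators of negligible norm,
\[
 [S_N,Y]=\sum_j\bra f_j,g_{jN}\ket\,|e_j\ket\bra e_j|-\sum_j|g_{jN}\ket\bra f_j|,
\]
and the last sum has expectation $O(\delta^2\tau)$. The imaginary part of \eqref{stat} is
therefore
\[
 \Im\beta=-a\sum_j\Re\bra f_j,g_{jN}\ket\,\bra e_j,\rho e_j\ket+o(\tau).
\]
However,
\[
 -\Re\bra f_j,g_{jN}\ket=\frac12\sum_k\|L_kg_{jN}\|^2-c_0\|g_{jN}\|^2\gtrsim\tau.
\]
It follows that $\Im\beta\gtrsim\tau$, contrary to \eqref{small}.
\end{proof}

\begin{thm}\label{thm:inst}
Consider any of the following real Banach spaces of perturbations, with the indicated value
of $s$:
\begin{enumerate}
\item[(a)] compact self-adjoint operators with the operator norm, and $s=p$;
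\item[(b)] operators \eqref{H1} with an integrable density and the norm $\|h\|$, and
$s=\max(p,1)$;
\item[(c)] cosine series $\sum_ka_k\cos(\lambda_k^\rT X+\vartheta_k)$ with
$\lambda_k\in\mathbb Q^n$, $\sum_k|a_k|<\infty$ and the norm $\|h\|$, and $s=\max(p,1)$.
\end{enumerate}
The space contains a dense $G_\delta$ set of perturbations for which the following holds for
every $r>s$. Every invariant state has $\sm_r=+\infty$, and, from every initial state,
\[
 \lim_{T\to\infty}\frac1T\int_0^T\sm_r(\rho_t)\,\rd t=+\infty .
\]
\end{thm}

\begin{proof}
Fix $r>s$ and $K>0$. Let $\cE$ be the set of $H_1\in\cU_b$ which admit an invariant state
with $\Tr(\rho\Lambda^r)\le K$. This set is closed under bounded strong convergence of
sequences. Indeed, a subsequence of the invariant states converges in trace norm, so do the
commutators $[H_1,\rho]$, and one can pass to the limit in \eqref{duh}. In particular, $\cE$
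intersects each of the three spaces in a closed set. We show that this set has empty interior.

In cases (a) and (b), the self-adjoint elements of $\cS$ are dense. In case (c), trigonometric
polynomials are dense. All these operators are admissible as $V_0$ in Lemma~\ref{lem:flux}.
It suffices to show that no ball centred at such a $V_0$ lies in $\cE$.

In case (a), $\|S_N\|$ is bounded in $N$. Choose $a$ so small that $V_0+aS_N$ lies in the ball,
and apply Lemma~\ref{lem:flux}.

In case (b), use the last assertion of Lemma~\ref{lem:quasi}. Each $|f_j\ket\bra e_j|$ is a Weyl
operator times an element of a bounded subset of $\cS$. Multiplication by a Weyl operator
translates the density in \eqref{H1} and multiplies it by a phase. Hence $S_N$ has a Schwartz
density whose $L^1$-norm is bounded in $N$, and the same argument applies.

In case (c), approximate the integral \eqref{H1} for this $S_N$ by finite Riemann sums on
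symmetric rational grids. They converge strongly, and their total amplitudes converge to the
$L^1$-norm of the density. If the ball were contained in $\cE$, strong closedness would give
$V_0+aS_N\in\cE$ for a fixed small $a$ and all large $N$. This contradicts
Lemma~\ref{lem:flux}.

Baire's theorem, applied over rational $r>s$ and integers $K$, proves the assertion about
invariant states. If the time averages of $\sm_r(\rho_t)$ were bounded along a sequence
$T\to\infty$, the time averages of $\rho_t$ would have an invariant limit point with finite
$\sm_r$. This proves the last assertion.
\end{proof}

\section{ROBUST STABILITY CRITERIA}\label{sec:crit}

\begin{thm}\label{thm:main}
Suppose $A$ is Hurwitz, let $\kappa$ be given by \eqref{kappa}, and let $r>0$.
\begin{enumerate}
\item[(a)] The system is robustly stable of order $r$ with respect to $\cU_b$ if and only if
$r\le2/(2\kappa+1)$.
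\item[(b)] It is robustly stable of order $r$ with respect to $\cU_w$ if and only if
$r\le\max\{1,2/(2\kappa+1)\}$.
\item[(c)] For either class, robust mean square stability holds if and only if
\begin{equation}\label{LMI}
 M^\rT M+\alpha R\succ0\qquad\text{for some }\alpha\in\mR.
\end{equation}
\end{enumerate}
These criteria are unchanged if the classes are restricted by $\|H_1\|\le\eps$ or
$\|h\|\le\eps$, respectively, for any $\eps>0$.
\end{thm}

\begin{proof}
Sufficiency in (a) and (b) follows from Theorems~\ref{thm:b} and \ref{thm:w}. Necessity follows
from Theorem~\ref{thm:inst}, whose dense sets meet every ball. For $r=2$, both conditions
reduce to $\kappa=0$, which is equivalent to \eqref{LMI} by Finsler's lemma.
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}

\begin{exmp}
The inequality \eqref{LMI} holds whenever $R\succ0$. A stable oscillator network with positive
definite energy is therefore mean square stable under every bounded Hamiltonian perturbation,
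even if only one mode is coupled to the fields. It also holds for every stable one-mode system,
because then $\operatorname{rank}M=2=n$. In both cases, no order above two is robustly stable.
\end{exmp}

\begin{exmp}\label{ex:chain}
Consider $\nu\ge2$ cavities with annihilation operators $a_1,\ldots,a_\nu$, photon loss from the
first cavity only, and
\[
 H_0=\Delta\sum_{j=1}^\nu a_j^\dagger a_j
 +\sum_{j=1}^{\nu-1}(a_j^\dagger a_{j+1}+a_{j+1}^\dagger a_j),
\]
up to an additive constant. The system is passive and observable, so $A$ is Hurwitz. The real
parts of its eigenvalues do not depend on the detuning $\Delta$.

The subspace $\cN_j$ consists of the configurations whose first $j+1$ complex amplitudes
vanish. On it, the energy is a Hermitian form with eigenvalues
$\Delta+2\cos(\pi k/(\nu-j))$, $1\le k<\nu-j$. Hence
\[
 \kappa=\min\Big\{0\le j<\nu:\ |\Delta|>2\cos\frac\pi{\nu-j}\Big\}.
\]
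Robust mean square stability holds exactly when $|\Delta|>2\cos(\pi/\nu)$. As $|\Delta|$
decreases to zero, the largest robust order for $\cU_b$ passes through all the values
$2,\frac23,\frac25,\ldots,\frac2{2\nu-1}$, although the nominal decay rates stay fixed.
\end{exmp}

\begin{exmp}
Take $\nu=2$ and $\Delta=0$ in Example~\ref{ex:chain}, so that $\kappa=1$. Every trigonometric
polynomial perturbation, as in the examples of \cite{SVP}, gives a mean square stable system,
since $i[H_1,X]$ is bounded. The sets $\cE$ in the proof of Theorem~\ref{thm:inst}(c) are closed
and nowhere dense. Thus, for any $\eps,K>0$, there is such a polynomial with total amplitude
below $\eps$ for which every invariant state has $\sm_2>K$. No mean square bound in terms of the
amplitudes' sum alone is possible. For any $\Delta\ne0$, Theorem~\ref{thm:b} provides such a
bound.
\end{exmp}

\section{CONCLUSION}\label{sec:conc}

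For stable linear quantum stochastic systems in vacuum fields, we have found the exact orders of
moment stability under bounded time-independent Hamiltonian perturbations, and under Weyl
perturbations of finite total amplitude. Stability holds at the critical orders and fails
generically above them. In both classes, robust mean square stability is decided by the
definiteness of the nominal energy on the kernel of the coupling matrix, whatever the size of the
uncertainty. Unbounded and time-dependent perturbations are not covered, and the dependence of
the moment bounds on the size of the perturbation has not been optimized.

\end{document}
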